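# Minimizing the Maximal Loss with Outliers: How, and Why Not Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

A single outlier can ruin the minimizer of the maximal loss. Shalev-Shwartz and Wexler (2016) suggested discarding the $K$ worst examples, and proposed two ways to do so: sub-sampling and slack variables. In this paper we determine how far these can be improved. We consider convex Lipschitz losses and algorithms that may discard $\alpha K$ examples and err by $\epsilon$. For all $K$, $\alpha$ and $\epsilon$ we find the number of subgradient queries required, up to a constant in the exponent and a polynomial factor. For $\alpha\ge2$ and large $K$ it is $\exp(\Theta(1/(\alpha\epsilon)^2))$. The lower bound is unconditional, and shows that polynomially many queries improve on slack variables by only the square root of a logarithm. The upper bound comes from a new algorithm, which also speeds up proper agnostic learning of margin halfspaces. Last, we show that majority votes do not escape the barrier.

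## 1. Introduction

Consider a training set $(x_1,y_1),\ldots,(x_m,y_m)$ and predictors parameterized by a vector $w$ in the Euclidean unit ball $\mathcal W\subset\mathbb R^d$. Write $\ell_i(w)=\ell(w,x_i,y_i)$, and assume that each $\ell_i:\mathbb R^d\to[0,\infty)$ is convex and 1-Lipschitz. Shalev-Shwartz and Wexler (2016) argued for minimizing $\max_i\ell_i(w)$, because rare examples may matter. To handle $K$ outliers, they posed the problem

$$\min_{w\in\mathcal W}L_K(w),\qquad L_K(w):=\min_{|O|=K}\ \max_{i\notin O}\ \ell_i(w). \tag{1}$$

That is, $L_K(w)$ is the $(K+1)$-th largest loss.

An approximate solution may discard more examples. Fix integers $1\le K\le K'<m$ and $\epsilon\in(0,1/20]$, and let $\alpha=K'/K$. We call $w\in\mathcal W$ *good* if

$$L_{K'}(w)\le\min_{u\in\mathcal W}L_K(u)+\epsilon. \tag{2}$$

A *query* $(i,w)$ returns $\ell_i(w)$ and a subgradient of $\ell_i$ at $w$, chosen by an arbitrary fixed rule. We ask how many queries are needed to find a good vector.

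Shalev-Shwartz and Wexler suggest two approaches. One is to draw a sub-sample and hope that it contains no outliers. The other is to minimize $\max_i(\ell_i(w)-\xi_i)$ over $w$ and over $\xi\in[0,1]^m$ with $\|\xi\|_1\le K$. At most $K/\epsilon$ slack variables exceed $\epsilon$, so for losses in $[0,1]$ this achieves $\alpha=1/\epsilon$.

Since we do not charge for computation, one might expect polynomially many queries to achieve a much better ratio. We show that they do not. Define

$$n=\frac1{(\alpha\epsilon)^2},\qquad \Phi=K\ln\Big(1+\frac nK\Big)+n\ln\Big(1+\frac{K}{n+K'-K}\Big). \tag{3}$$

Our results are as follows.

1. In unrestricted dimension, the query complexity is $e^{\Theta(\Phi)}$, up to a factor of $O(m/\epsilon^2)$ (Theorems 1 and 3).
2. For $\alpha\ge2$ we also determine the dependence on $d$. The exponent becomes
$$\Phi_d=K\ln(1+n_d/K),\qquad n_d=\min\{n,\ d/\alpha\}.$$
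Repeated sub-sampling attains it whenever $d\le1/(\alpha\epsilon^2)$ (Theorems 2 and 3).
3. The FOL algorithm of Shalev-Shwartz and Wexler outputs an ensemble. With polynomially many queries, even an arbitrarily large ensemble can be forced to fail on a third of the examples, once the fraction of outliers is $\omega(\epsilon\sqrt{\log(1/\epsilon)})$ (Theorem 4).

The main cases of (3) are:

| Regime | $e^{\Theta(\Phi)}$ |
|---|---|
| $\alpha\ge2$ and $K\ge n$ | $\exp(\Theta(1/(\alpha\epsilon)^2))$ |
| $K\le n$ | $(1+n/K)^{\Theta(K)}$ |
| $\alpha=1+\eta$, $\eta\le1/2$, $K\ge1/(\eta\epsilon^2)$ | $(1/\eta)^{\Theta(1/\epsilon^2)}$ |
| $\alpha=1$ | $\binom{K+\lceil1/\epsilon^2\rceil}{K}^{\Theta(1)}$ |

For example, suppose that $K\ge1/\epsilon^2$, that $m$ is polynomial in $1/\epsilon$, and that $K'$ is at most a small constant fraction of $m$. Then polynomially many queries suffice if and only if $\alpha=\Omega\big(1/(\epsilon\sqrt{\log(1/\epsilon)})\big)$.

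Section 2 shows how to attain these bounds, Section 3 shows why no algorithm is faster, and Section 4 extends the lower bound to ensembles and to differentiable losses. The proofs are in the appendix. All hidden constants are universal.

## 2. How

Let $w^*$ be a minimizer of (1), and let $O$ consist of $K$ examples with the largest losses at $w^*$. We call these examples *outliers* and the others *inliers*. Let $\mathrm{Top}(w)$ consist of the $K'+1$ examples with the largest losses at $w$, with ties broken by index. If $w$ is not good, $i\in\mathrm{Top}(w)$ is an inlier, and $g\in\partial\ell_i(w)$, then

$$\langle g,w-w^*\rangle\ \ge\ \ell_i(w)-\ell_i(w^*)\ >\ \epsilon. \tag{4}$$

As in FOL, there are two players. The $p$ player picks an example, and the $w$ player updates the predictor. The simplest strategy is to pick a random element of $\mathrm{Top}(w)$ and take a subgradient step. By (4), this succeeds if $\lceil1/\epsilon^2\rceil$ consecutive picks are inliers. For $\alpha\ge2$ the probability of this event is at least $\exp(-O(1/(\alpha\epsilon^2)))$.

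To replace $\alpha$ by $\alpha^2$, the $w$ player must tolerate outliers. An outlier is harmful when $\langle g,w-w^*\rangle$ is very negative. In that case $w^*$ is far from $w$ in the direction $g$, and a player who maintains an ellipsoid around $w$ would gain by expanding it in that direction.

The player cannot recognize these rounds. It therefore expands with a small probability $q$ in every round, and shrinks with probability $2q$. We show that it would succeed if, in a few rounds, its shrinks were replaced by expansions. This changes the law of the run by only $O(q)$ per such round, in relative entropy. With $q=\Theta(1/\alpha)$ there are $O(1/(\alpha\epsilon^2))$ such rounds in expectation, so the unmodified run succeeds with probability $e^{-O(1+n)}$.

When $K<n$, the $p$ player also helps by occasionally discarding an example for good.

**Theorem 1.** *For every $\delta\in(0,1)$, there is an algorithm that makes $O(m\epsilon^{-2}\log(2/\delta))\,e^{O(\Phi)}$ queries and returns a good vector with probability at least $1-\delta$.*

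The proof is given in Appendix A.

### 2.1 Classification

**Corollary 1.** *Let $\gamma\in(0,1]$, $\|x_i\|\le1$ and $y_i\in\{\pm1\}$. Suppose that some $w^*\in\mathcal W$ satisfies $y_i\langle w^*,x_i\rangle\ge\gamma$ on all but $K$ examples. For $\alpha\ge2$, a halfspace that misclassifies at most $\alpha K$ examples can be found, with probability $0.99$, in*
$$\mathrm{poly}(m,d,1/\gamma)\cdot\exp\big(O(1/(\alpha\gamma)^2)\big)$$
*real arithmetic operations.*

To see this, apply Theorem 1 to $\ell_i(w)=\max\{0,\gamma-y_i\langle w,x_i\rangle\}$ with $\epsilon=\gamma/20$, and note that $\Phi\le2n$ when $\alpha\ge2$. The projection in Section 2.3 may be omitted here, since its only role is to keep the output in $\mathcal W$.

### 2.2 Sub-sampling in Low Dimension

In low dimension, repeated sub-sampling can be better. The next theorem is a routine consequence of the sampling lemma of Clarkson (1995) and Gärtner and Welzl (2001). We state it because our lower bound matches it.

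**Theorem 2.** *For $\alpha\ge2$, repeated sub-sampling returns a good vector with probability at least $1-\delta$ using $O(m\epsilon^{-4}\log(2/\delta))\,\big(1+\frac{8d}{\alpha K}\big)^K$ queries.*

For $\alpha\ge2$, the second term of $\Phi$ is at most $\min\{K,n\}$, while the first is at least $\min\{K,n\}\ln2$. Hence the better of Theorems 1 and 2 has exponent $O(\Phi_d)$.

### 2.3 Pseudo-code

We describe one trial. The algorithm repeats it independently and returns the output with the smallest $L_{K'}$. We write $\|v\|_P^2=v^\top Pv$, and $\Pi_P$ for the projection onto $\mathcal W$ in this norm.

> **Random Dilation**
>
> **Input:** $q\in(0,1/42]$ and $\rho\in[0,1]$
>
> **Initialization:** $a=\epsilon/14$, $T=\lceil8/a^2\rceil$, $w=0$, $P=I$, $D=\emptyset$
>
> **Loop over $t=1,\ldots,T$:**
> 1. Evaluate all the losses at $w$. If $|D|>K'$, exit the loop.
> 2. Draw $i$ uniformly from $\mathrm{Top}(w)\setminus D$. Obtain $g\in\partial\ell_i(w)$ and set $\sigma=\sqrt{1+g^\top P^{-1}g}$.
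> 3. Make at most one of the following moves:
>    - *step*, with probability $1/2$: $\ w\leftarrow\Pi_P(w-aP^{-1}g/\sigma)$
>    - *shrink*, with probability $2q$: $\ P\leftarrow P+gg^\top/\sigma^2$
>    - *expand*, with probability $q$: $\ P\leftarrow P-gg^\top/(2\sigma^2)$
> 4. Independently, with probability $\rho$, add $i$ to $D$.
>
> **Output:** the evaluated vector with the smallest $L_{K'}$

For $\alpha\ge168$ we use

$$(q,\rho)=\begin{cases}(4/\alpha,\ 0)&\text{if }K\ge n,\\ \big(\sqrt{K/T},\ K'/(8T)\big)&\text{if }K<n.\end{cases} \tag{5}$$

For $\alpha<168$, plain subgradient steps suffice (Appendix A.3).

### 2.4 Related Work

Without outliers, the query complexity of the maximal loss is $\tilde\Theta(m\epsilon^{-2/3}+\epsilon^{-2})$ (Carmon et al., 2021; Asi et al., 2021). We are not aware of an earlier superpolynomial query lower bound for (2).

The closest work concerns halfspaces with margin $\gamma$, which plays the role of $\epsilon$. Diakonikolas, Kane and Manurangsi (2019) gave a proper learner with ratio $\alpha$ and additive error $\nu$ that runs in time $\mathrm{poly}(d)\,(1/\nu)^{\tilde O(1/(\alpha\gamma)^2)}$. The quantity $1/(\alpha\gamma)^2$ is theirs, as is the observation that harmful outliers reveal a useful direction. Their algorithm relies on Chow parameters and is specific to halfspaces. Ours handles all convex Lipschitz losses, and Corollary 1 removes both the logarithmic factors and the dependence on $\nu$ from the exponent.

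Diakonikolas et al. (2020) introduced the simple strategy described after (4), and obtained $(1/\eta)^{O(1/\gamma^2)}$ for $\alpha=1+\eta$. We use it for bounded $\alpha$, and Theorem 3 shows that its exponent is optimal for convex losses.

On the negative side, Diakonikolas et al. (2019) proved a time lower bound of $2^{(1/\gamma)^{2-o(1)}}$ for constant $\alpha$ under the randomized Exponential Time Hypothesis. They also proved hardness of some ratio $(1/\gamma)^{c}$ under the Sliding Scale Conjecture. Long and Servedio (2011) and Birnbaum and Shalev-Shwartz (2012) attain the ratio $1/(\gamma\sqrt{\log(1/\gamma)})$ in polynomial time, and Daniely et al. (2014) nearly match it for kernel methods.

These lower bounds need either a complexity assumption or a restriction on the algorithm. Ours needs neither, but it uses nonlinear losses, and so it does not imply hardness for halfspaces.

Rank-one changes of metric are classical (Shor, 1985; Cesa-Bianchi et al., 2005), and the function $\mathrm{tr}\,P-\ln\det P$ in our analysis was used by Byrd and Nocedal (1989). Our way of hiding a solution follows a familiar pattern, found for example in Angluin (1990) and Svitkina and Fleischer (2011).

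## 3. Why Not Faster

Without outliers, every violated example yields a cut that brings us closer to $w^*$. With outliers, the average of many candidate solutions may violate far more examples than any one of them does. We use this to force the algorithm to search among the candidates.

### 3.1 A Simple Example

Take $N\approx\sqrt K/(6\epsilon)$ coordinates. Example $j$ demands that $w_j\le0$. In addition, all examples demand that

$$\frac1N\sum_{j\notin J}w_j\ge3\epsilon\qquad\text{for every }J\subset[N]\text{ with }|J|\le K'. \tag{6}$$

The loss of an example is the largest violation of any of its demands. Every vector then has loss above $\epsilon$ on more than $K'$ examples. Indeed, either more than $K'$ of its coordinates exceed $\epsilon$, or it violates (6) by $2\epsilon$ when $J$ is the set of these coordinates.

Now pick a random set $U$ of $K$ coordinates, let $u=\mathbf 1_U/\sqrt K$, and delete the demands in (6) that $u$ violates. The new instance has $L_K(u)=0$. However, the demand indexed by $J$ is deleted only if $J$ contains half of $U$. When $N\gg K'$, that is, when $K\ll n$, this is exponentially unlikely. Each query exposes a single demand, so the algorithm does not notice that anything was deleted.

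### 3.2 The General Bound

For larger $K$ we duplicate examples. For $\alpha$ close to 1 we use a complementary construction, in which the examples demand that coordinates be large.

**Theorem 3.** *There is a constant $c>0$ for which the following holds whenever $m\ge(K'+\sqrt K/\epsilon)/c$. Suppose that a randomized algorithm makes at most $Q$ queries, and returns a good vector with probability at least $1/2$ on every $d$-dimensional instance with $\min_{\mathcal W}L_K=0$. Then:*

1. *$Q+1\ge c\,e^{c\Phi_d}$.*
2. *If $d\ge m$, then $Q+1\ge c\,e^{c\Phi}$.*

The proof is given in Appendix C.

## 4. Robustness of the Lower Bound

### 4.1 Majority Votes

A vote can be right on many more examples than any of its members, so Theorem 3 does not rule out a good ensemble. We model an ensemble as a probability distribution over $\mathbb R^d$. It *fails* on an example if more than half of its mass has loss above $\epsilon$ on that example.

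**Theorem 4.** *Let $\beta\le1/(6\epsilon)$ be a positive multiple of 4, let $s=\lfloor(6\beta\epsilon)^{-2}\rfloor$, and let $m=d=\beta s$. There is a distribution over instances with two properties.*

1. *In every instance, some vector in $\mathcal W$ has zero loss on all but a $1/\beta$ fraction of the examples.*
2. *For any algorithm that makes $Q$ queries, with probability at least $1-(Q+9)e^{-s/32}$ the output ensemble fails on at least a third of the examples.*

Conversely, for $\beta\ge200$, Theorem 1 finds a single vector with loss at most $\epsilon$ on 99% of the examples using $O(m/\epsilon^2)\,e^{O(s)}$ queries. The largest fraction of outliers that can be tolerated with polynomially many queries is therefore $\Theta(\epsilon\sqrt{\log(1/\epsilon)})$, with or without ensembles.

### 4.2 Differentiable Losses

The lower bound does not depend on how the oracle chooses among subgradients. Theorem 3 also holds for losses with $(1/\epsilon)$-Lipschitz gradients, if the required accuracy is $\epsilon/2$ and $Q$ is replaced by $(m+1)Q$. The proof is given in Appendix D.

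## A. Proof of Theorem 1

Throughout the appendix, $\Delta=K'-K$. It suffices to give a trial that makes $O(m/\epsilon^2)$ queries and evaluates a good vector with probability at least $\frac14e^{-O(\Phi)}$.

### A.1 Background

**Lemma 1.** *Let $\mathbb P,\tilde{\mathbb P}$ be probability measures, and let $E$ be an event with $\tilde{\mathbb P}(E)\ge1/2$. Then $\mathbb P(E)\ge\frac14\exp(-2\,\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P))$.*

**Proof.** Data processing, applied to the indicator of $E$, gives $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\ge\tilde{\mathbb P}(E)\ln(1/\mathbb P(E))-\ln2$. ∎

### A.2 Proof for $\alpha\ge168$

Both choices in (5) satisfy $q\le1/42$. For the second, $T\ge1568/\epsilon^2$ gives $q\le\sqrt{n/T}\le1/(39\alpha)$.

For the analysis, halt the trial as soon as it evaluates a good vector. Then (4) holds in every completed round in which $i$ is an inlier. After line 2 of a round, define

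$$Y=\frac{\langle g,w-w^*\rangle}{\sigma},\qquad r=\frac{g^\top P^{-1}g}{\sigma^2}=1-\frac1{\sigma^2}\in[0,1).$$

The round is an *outlier round* if $i\in O$. Otherwise it is *near* if $Y<a/(3q)$ and *far* if $Y\ge a/(3q)$.

Let $\mathbb P$ be the law of the trial. Define a *guided* law $\tilde{\mathbb P}$ by two changes:

- In far rounds and outlier rounds, shrink with probability $0$ and expand with probability $3q$.
- If $K<n$, then in outlier rounds add $i$ to $D$ with probability $4q$ instead of $\rho$.

Let $M_{\rm near},M_{\rm far},M_{\rm out}$ be the expected numbers of rounds of each type under $\tilde{\mathbb P}$.

#### A.2.1 The $w$ player

**Lemma 2.** $\displaystyle M_{\rm near}+\frac{M_{\rm far}}{3q}\le\frac1{a^2}+\frac{M_{\rm out}}{3q}$.

**Proof.** Let $\lambda=3a^2/q$ and

$$\Psi=\|w-w^*\|_P^2+\lambda\,(\mathrm{tr}\,P-\ln\det P-d).$$

The matrix $P^{-1/2}gg^\top P^{-1/2}/\sigma^2$ has rank at most one and trace $r<1$. Hence $P$ remains positive definite, and shrinking and expanding multiply $\det P$ by $1+r$ and $1-r/2$, respectively. Since $x-\ln x\ge1$ for $x>0$, we always have $\Psi\ge0$. Initially $\Psi\le1$.

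The projection does not increase $\|w-w^*\|_P$. Also, $\|g\|^2/\sigma^2\le1-r$, and on $[0,1]$ we have $\ln(1+r)\ge r\ln2\ge-\ln(1-r/2)$. Therefore the three moves change $\Psi$ by at most

$$\begin{aligned}
\text{step:}&\quad-2aY+a^2r,\\
\text{shrink:}&\quad Y^2+\lambda(1-r-r\ln2),\\
\text{expand:}&\quad-Y^2/2+\lambda r\ln2.
\end{aligned}$$

In a near round, the expected change is thus at most

$$-aY+\tfrac32qY^2+6a^2(1-r)+\big(\tfrac12-3\ln2\big)a^2r.$$

By (4), $Y>\epsilon\sqrt{1-r}\ge14a(1-r)$. Since $0<Y<a/(3q)$, the first two terms sum to at most $-aY/2\le-7a^2(1-r)$. Since $\frac12-3\ln2<-1$, the expected change is at most $-a^2$.

In a far round or an outlier round, the expected change is at most

$$-aY-\tfrac32qY^2+\big(\tfrac12+9\ln2\big)a^2\ \le\ -aY-\tfrac32qY^2+\frac{a^2}{6q},$$

where we used $\frac12+9\ln2<7\le1/(6q)$. The quantity $-aY-\frac32qY^2$ is at most $a^2/(6q)$ for all real $Y$, and at most $-a^2/(2q)$ for $Y\ge a/(3q)$. So the expected change is at most $a^2/(3q)$ in an outlier round, and at most $-a^2/(3q)$ in a far round.

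Summing over the at most $T$ rounds gives

$$0\le1-a^2M_{\rm near}-\frac{a^2}{3q}M_{\rm far}+\frac{a^2}{3q}M_{\rm out}.\qquad∎$$

#### A.2.2 The $p$ player

We claim that

$$M_{\rm out}\le qT/4\qquad\text{and}\qquad\tilde{\mathbb P}(|D|>K'\text{ at the end})\le1/4. \tag{7}$$

If $K\ge n$, then $D$ stays empty. Each round picks an outlier with probability at most $K/(K'+1)\le1/\alpha=q/4$, and (7) follows.

If $K<n$, then each outlier round adds a new outlier to $D$ with probability $4q$. Hence $4qM_{\rm out}\le K=q^2T$. Moreover, the expected number of inliers in $D$ is at most $\rho T=K'/8$. The event $|D|>K'$ requires more than $\Delta\ge K'/2$ of them, so Markov's inequality completes the proof of (7).

#### A.2.3 Change of measure

By Lemma 2 and (7), the expected number of completed rounds under $\tilde{\mathbb P}$ is

$$M_{\rm near}+M_{\rm far}+M_{\rm out}\ \le\ \frac1{a^2}+\frac{M_{\rm out}}{2q}\ \le\ \frac T4.$$

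So all $T$ rounds are completed with probability at most $1/4$. Together with (7), this shows that the guided trial evaluates a good vector with probability at least $1/2$.

We bound $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)$ by the chain rule. Each far round or outlier round contributes $3q\ln3\le4q$ through the choice of move. Lemma 2 gives $M_{\rm far}\le3qT/8+M_{\rm out}$, so the moves contribute at most

$$4q\,(3qT/8+2M_{\rm out})\le4q^2T.$$

If $K\ge n$, there is no other contribution, and $\mathrm{KL}\le64T/\alpha^2=O(n)$. This is $O(\Phi)$ because $K\ln(1+n/K)\ge n\ln2$.

If $K<n$, then $\rho=\alpha q^2/8<4q$. Line 4 therefore contributes at most $4q\ln(4q/\rho)$ per outlier round, and

$$\mathrm{KL}\ \le\ 4K+K\ln\frac{32}{\alpha q}\ \le\ 4K+K\ln\big(1280\sqrt{n/K}\big)\ =\ O(\Phi),$$

where we used $T\le1600/\epsilon^2$. Lemma 1 finishes both cases.

### A.3 Proof for $\alpha<168$

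Let $C=\lceil1/\epsilon^2\rceil$, so that $n\le C=O(n)$. Start from $w=0$ and use steps $w\leftarrow\Pi_I(w-\epsilon g)$. By (4), if $w$ is not good, a step on an inlier of $\mathrm{Top}(w)$ decreases $\|w-w^*\|^2$ by more than $\epsilon^2$. Hence $C$ consecutive steps of this kind are impossible. Below we use $\ln(1+bx)\le b\ln(1+x)$ for $b\ge1$ and $x\ge0$.

**Case $\Delta>C$.** Take $C$ steps on uniformly random elements of $\mathrm{Top}(w)$, as in Diakonikolas et al. (2020). All of them are inliers with probability at least $(1+K/(\Delta+1))^{-C}$. This is $e^{-O(\Phi)}$ because $n+\Delta\le2\Delta$.

**Case $\Delta\le C$.** Start with $D=\emptyset$, and mark $K$ of $K+C$ rounds uniformly at random. In each round take the smallest index in $\mathrm{Top}(w)\setminus D$. Add it to $D$ if the round is marked, and take a step on it otherwise. The losses need to be evaluated only when $w$ changes.

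Consider the ideal run, which discards exactly when the index is an outlier. It reaches a good vector after at most $K$ discards and $C-1$ steps, so some marking agrees with it up to that point. The success probability is thus at least $\binom{K+C}{K}^{-1}$. Since $n+\Delta\le2C$,

$$\ln\binom{K+C}{K}\le K\ln\Big(1+\frac CK\Big)+C\ln\Big(1+\frac KC\Big)=O(\Phi).\qquad∎$$

## B. Proof of Theorem 2

Form a set $S$ by including each example independently with probability $\pi$, where $\pi/(1-\pi)=2(d+1)/\Delta$. Since $\Delta\ge\alpha K/2$, the set avoids $O$ with probability

$$(1-\pi)^K\ge\Big(1+\frac{8d}{\alpha K}\Big)^{-K}.$$

We condition on this event. Let

$$F_S(w)=\max_{i\in S}\ell_i(w)+\frac\epsilon2\|w\|^2,$$

where an empty maximum is zero. Let $w_S$ be the unique minimizer of $F_S$ over $\mathcal W$, and let $v(S)$ be the minimal value. Say that $i\notin S$ *violates* $S$ if $\ell_i(w_S)>\max_{j\in S}\ell_j(w_S)$. By uniqueness, this implies $v(S\cup\{i\})>v(S)$.

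For nonempty $S$, the convex sets $\{w\in\mathcal W:\ell_i(w)+\frac\epsilon2\|w\|^2<v(S)\}$, $i\in S$, have empty intersection. By Helly's theorem, so does a subfamily of at most $d+1$ of them. Thus at most $d+1$ elements $i\in S$ violate $S\setminus\{i\}$. The expected number of inliers that violate $S$ is therefore

$$\frac{1-\pi}{\pi}\ \mathbb E\,\big|\{i\in S:i\text{ violates }S\setminus\{i\}\}\big|\ \le\ \frac\Delta2.$$

With probability at least $1/2$ there are at most $\Delta$ of them. In that case $L_{K'}(w_S)\le v(S)\le L_K(w^*)+\epsilon/2$, and every vector in $\mathcal W$ within distance $\epsilon/2$ of $w_S$ is good.

On a $\mu$-strongly convex function with subgradients bounded by $G$, the projected subgradient method has error at most $2G^2/(\mu t)$ after $t$ iterations (Lacoste-Julien et al., 2012). Here $\mu=\epsilon$ and $G\le2$. So $O(\epsilon^{-4})$ iterations give error $\epsilon^3/8$, and hence distance at most $\epsilon/2$ from $w_S$. Repeating the trial proves the theorem. ∎

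## C. Proof of Theorem 3

### C.1 Hiding a solution

All our instances depend on $N\le d$ coordinates. They are built from affine 1-Lipschitz functions $B_1,\ldots,B_N$ and a finite family $\mathcal A$ of such functions.

Let $U$ be a uniformly random $s$-subset of $[N]$, and let $u=\mathbf 1_U/\sqrt s\in\mathcal W$. Define the *reference* and *planted* losses by

$$f_j=\max\Big\{0,\ B_j,\ \max_{A\in\mathcal A}A\Big\},\qquad f^u_j=\max\Big\{0,\ B_j,\ \max_{A\in\mathcal A:\,A(u)\le0}A\Big\}.$$

An instance contains $\kappa$ copies of each of its $N$ losses, and is padded with zero losses to size $m$. The oracle returns the gradient of the first maximizing piece, in a fixed order. Note that $f_j^u(u)=\max\{0,B_j(u)\}$.

**Lemma 3.** *Suppose that $\mathbb P[A(u)>0]\le\theta$ for every $A\in\mathcal A$.*

1. *With probability at least $1-Q\theta$, a deterministic $Q$-query algorithm has the same output on the planted and reference instances.*
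2. *For each fixed $w$, with probability at least $1-\theta$ we have $f_j^u(w)=f_j(w)$ for all $j$.*

**Proof.** The run on the reference instance does not depend on $u$, and each of its answers comes from one piece. With probability at least $1-Q\theta$, none of these pieces is deleted. Each then remains the first maximizer at its query, so the two runs agree by induction. For the second claim, it suffices that one fixed maximizer of $A(w)$ over $\mathcal A$ is not deleted. ∎

Suppose now that $L_K(u)=0$ in every planted instance, and that $L_{K'}(w)>\epsilon$ for all $w$ in the reference instance. Fix the random bits of the algorithm and apply both parts of Lemma 3, the second at the reference output. The algorithm succeeds with probability at most $(Q+1)\theta$. Averaging over its random bits gives

$$Q+1\ge\frac1{2\theta}. \tag{8}$$

### C.2 Proof of part 1

Since $\Phi_d\le n_d$, we may assume $n_d\ge10^5$ by taking $c$ small. Set

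$$s=\min\{K,\lfloor n_d/10^5\rfloor\},\qquad N=\min\{d,\lfloor\sqrt s/(6\epsilon)\rfloor\},\qquad\kappa=\lfloor K/s\rfloor,\qquad h=\lfloor K'/\kappa\rfloor.$$

Then $s\le h\le2\alpha s$, and

$$\frac{4h}N\le\max\Big\{\frac{8\alpha s}{d},\ 96\,\alpha\epsilon\sqrt s\Big\}\le96\sqrt{s/n_d}<1. \tag{9}$$

Let $B_j(w)=w_j$, and let $\mathcal A$ consist of the functions

$$A_J(w)=3\epsilon-\frac1N\sum_{j\in[N]\setminus J}w_j,\qquad J\subset[N],\ |J|\le h.$$

**Size.** If $s=K$, then $\kappa N\le\sqrt K/\epsilon$. Otherwise $s\ge n_d/(2\cdot10^5)$, and $\kappa N\le\min\{Kd/s,\ K/(6\epsilon\sqrt s)\}=O(K')$. So the instance fits in $m$ examples.

**The planted instance.** The vector $u$ has positive loss on $\kappa s\le K$ examples.

**The reference instance.** Given $w$, let $J=\{j\in[N]:w_j>\epsilon\}$. If $|J|\le h$, then $A_J(w)\ge2\epsilon$, and all $N>h$ losses exceed $\epsilon$. If $|J|>h$, then the losses indexed by $J$ exceed $\epsilon$. In both cases at least $\kappa(h+1)>K'$ examples have loss above $\epsilon$.

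**The deletion probability.** If $A_J(u)>0$, then $|U\setminus J|<3\epsilon N\sqrt s\le s/2$. List the elements of $U$ in random order. Any given $\lceil s/2\rceil$ positions all fall in $J$ with probability at most $(h/N)^{s/2}$, and there are at most $2^s$ choices of positions. By (9), we may take

$$\theta=(10^4s/n_d)^{s/4}.$$

If $s=K$, then $n_d/K\ge10^5$, so $\ln(1/\theta)\ge\frac K{20}\ln(n_d/K)=\Omega(\Phi_d)$. Otherwise $\ln(1/\theta)\ge\frac s4\ln10=\Omega(n_d)=\Omega(\Phi_d)$. Now apply (8).

### C.3 Proof of part 2

Let $R=K/(n+\Delta)$.

First suppose that $R\le256$. The second term of $\Phi$ is then at most $\min\{K,\ n\ln257\}$, which is at most a constant times the first. Apply the construction of C.2 with $d=\infty$, so that $n_d=n$. It uses $N\le m$ coordinates, so it fits in the given dimension and proves the claim.

Now suppose that $R>256$. Then $\Delta<K$ and $n<K$. Hence $\alpha<2$, $n>1/(4\epsilon^2)\ge100$, and $\Phi=O(n\ln R)$. Set

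$$s=2\lfloor n/40\rfloor,\qquad\kappa=\lfloor4\Delta/s\rfloor+1,\qquad N=s+\lfloor K/\kappa\rfloor.$$

We have $s\ge\max\{4,n/40\}$, $\ 1/\sqrt s>4\epsilon$, and $4\Delta<\kappa s\le4\Delta+s$. Let $B_j(w)=1/\sqrt s-w_j$, and let $\mathcal A$ consist of the functions

$$A_J(w)=\frac2s\sum_{j\in J}w_j-\frac1{2\sqrt s},\qquad J\subset[N],\ |J|=s/2.$$

**Size.** We have $\kappa N\le K+4\Delta+s\le6K$.

**The planted instance.** The vector $u$ has positive loss on $\kappa(N-s)\le K$ examples.

**The reference instance.** If some set $J$ of $s/2$ coordinates has $B_j(w)\le\epsilon$ for all $j\in J$, then $A_J(w)\ge1/(2\sqrt s)-\epsilon>\epsilon$, and all $N$ losses exceed $\epsilon$. Otherwise more than $N-s/2$ of them do. In both cases the number of examples with loss above $\epsilon$ is at least

$$\kappa(N-s/2)\ >\ K+\kappa(s/2-1)\ \ge\ K+\kappa s/4\ >\ K'.$$

**The deletion probability.** We have $A_J(u)>0$ exactly when $|U\cap J|>s/4$. A union bound over subsets of $J$ bounds the probability of this event by $2^{s/2}(s/N)^{s/4}=(4s/N)^{s/4}$. Since $N\ge K/\kappa$,

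$$\frac{4s}N\le\frac{16\Delta+4s}K\le\frac{16}R\le R^{-1/2}.$$

We may therefore take $\theta=R^{-s/8}=e^{-\Omega(\Phi)}$, and (8) completes the proof. ∎

## D. Proofs for Section 4

**Proof of Theorem 4.** Use the construction of C.1 with $N=\beta s$, $\kappa=1$, $B_j(w)=w_j$, and

$$A_J(w)=3\epsilon-\frac4N\sum_{j\in J}w_j,\qquad J\subset[N],\ |J|=N/4.$$

The vector $u$ has positive planted loss on exactly $s=m/\beta$ examples.

In the reference instance, every $w$ has loss above $\epsilon$ on at least $3N/4$ examples. Indeed, if $N/4$ of its coordinates are at most $\epsilon$, then some $A_J(w)$ is at least $2\epsilon$.

If $A_J(u)>0$, then $|U\cap J|<\frac34\epsilon N\sqrt s\le s/8$. The mean of $|U\cap J|$ is $s/4$. By the inequality of Hoeffding (1963) for sampling without replacement, a downward deviation of $xs$ has probability at most $e^{-2x^2s}$. So we may take $\theta=e^{-s/32}$.

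Fix the random bits of the algorithm, and let $\mu$ be its output on the reference instance. By Lemma 3, its output on the planted instance is also $\mu$, except with probability $Q\theta$. By the same lemma, the $\mu$-mass of the vectors whose losses differ in the two instances has expectation at most $\theta$. This mass is therefore at most $1/9$, except with probability $9\theta$.

When both events hold, the average over $j$ of $\mu\{w:f_j^u(w)>\epsilon\}$ is at least $\frac89\cdot\frac34=\frac23$. If the ensemble fails on a fraction $\phi$ of the examples, this average is at most $\phi+(1-\phi)/2$. Hence $\phi\ge1/3$. ∎

**Proof of the claim in Section 4.2.** Replace each loss $f$ in Appendix C by its Moreau envelope

$$\tilde f(w)=\min_z\Big\{f(z)+\frac{\|z-w\|^2}{2\epsilon}\Big\}.$$

This function is nonnegative, convex and 1-Lipschitz, has a $(1/\epsilon)$-Lipschitz gradient, and satisfies $f-\epsilon/2\le\tilde f\le f$. So the planted optimum is still zero, and an $(\epsilon/2)$-accurate solution for the envelopes is good for the original losses.

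The minimizer $z$ is characterized by $(w-z)/\epsilon\in\partial f(z)$, and this vector equals $\nabla\tilde f(w)$. By Carathéodory's theorem, it is a convex combination of the gradients of at most $N+1\le m+1$ pieces that are active at $z$. If none of these pieces is deleted, then $z$, $\tilde f(w)$ and $\nabla\tilde f(w)$ are unchanged. Thus the first part of Lemma 3 holds with $(m+1)Q$ in place of $Q$, and the rest of the proof is the same. ∎
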